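\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NC}{\mathcal{NC}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\WEX}{W_{\mathrm{EX}}}
\newcommand{\WDEQ}{W_{\mathrm{DEQ}}}

\title{Neural Collapse in Deep Equilibrium Models:\\ A Short Proof by Random Relabeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Deep Equilibrium Model (DEQ) computes its features by solving a fixed-point equation. Sun and Shi showed that on balanced data, a layer-peeled network ending in a linear DEQ exhibits Neural Collapse ($\NC$), as does one ending in an explicit linear layer. We give a short proof of this theorem at full strength. We pick a training sample at random and list its logits with the correct class first and the others shuffled. One use of Jensen's inequality and one of Cauchy--Schwarz then give the minimum loss, and their equality cases are the conclusions of the theorem. For imbalanced data we give an elementary proof of within-class collapse. The strict advantages claimed for DEQ in that setting cannot be proved: we show that the two models have the same optimal geometry for all class sizes.
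\end{abstract}

\section{Introduction}

Implicit layers define their output as the solution of an equation. The Deep Equilibrium Model \cite{bai} is a leading example, and it is natural to ask whether its features differ from those of an explicit network. Neural Collapse \cite{papyan} makes the question precise. Late in training, the features of each class tend to gather at one point, these points form a regular simplex, and the classifiers line up with them.

Sun and Shi \cite{sunshi} studied the question in the layer-peeled model of Fang et al.\ \cite{fang}. Their Theorem~3.1, which we take as the main theorem, says that on balanced data all global minimizers collapse, for both kinds of layer. Their argument carries five auxiliary constants through a chain of inequalities, treats the two layers separately, and runs a recursion along the Neumann series of the DEQ. Their Theorem~4.1 compares the layers on imbalanced data.

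This paper contributes the following.
\begin{itemize}
\item We prove the balanced theorem for both layers at once, in two displayed lines of inequalities (Appendix~\ref{app:bal}). The proof has no constants to tune and no matrix decompositions, and it quotes no earlier result on $\NC$.
\item We prove the within-class collapse and the failure of the simplex geometry asserted in the imbalanced theorem.
\item We show that the rest of the imbalanced theorem needs correction. One of its two strict comparisons is vacuous and the other is false. Both should be equalities.
\end{itemize}

\section{Background and related works}

There are $K\ge2$ classes, class $k$ has $n_k\ge1$ samples, and $N=\sum_k n_k$. The last-layer features $h_{k,i}\in\R^D$ are the columns of $H$. Their class means $h_k$ are the columns of $\bar H$. The classifier $W\in\R^{K\times D}$ has rows $w_k^T$, with mean $\bar w$. For the one-hot label $y_k$, the cross-entropy loss is
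\[
\cL(z,y_k)=\log\sum_{j=1}^K e^{z_j-z_k}.
\]
It is unchanged when a constant is added to all logits. Its second derivative in a direction $u$ is the variance of the entries of $u$ under $\operatorname{softmax}(z)$. Hence it is convex, and strictly convex on the hyperplane $\one^\perp$ of vectors with zero sum.

\subsection{Deep Equilibrium Models}

A DEQ sends a backbone feature $h^0$ to a fixed point of a weight-tied layer. The theory in \cite{sunshi} concerns the linear equation $z=\WDEQ z+h^0$, with solution
\[
f(h^0;\WDEQ)=\sum_{j\ge0}\WDEQ^{\,j}\,h^0 .
\]
Only weights for which the series converges are admitted. In places \cite{sunshi} starts the series at $j=1$, and our results cover both conventions. We write $H^0$, $h^0_k$ and $\bar H^0$ for the backbone analogues of $H$, $h_k$ and $\bar H$.

\subsection{Neural Collapse}

\begin{definition}
Let $\Pi=I_K-\frac1K\one\one^T$. A family of $K$ vectors is a \emph{simplex equiangular tight frame} (ETF) if its Gram matrix is a positive multiple of $\Pi$. Equivalently, the vectors have a common nonzero length and pairwise cosines $-1/(K-1)$.
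\end{definition}

Such a family exists in $\R^D$ exactly when $D\ge K-1$, which we assume throughout. The definition in \cite{sunshi} requires $D\ge K$. Three properties from \cite{papyan} concern us.

\smallskip
$\NC1$ (\textbf{variability collapse}): every feature equals its class mean.

$\NC2$ (\textbf{simplex ETF}): the class means form a simplex ETF.

$\NC3$ (\textbf{self-duality}): $\bar H$ is a positive multiple of $W^T$.

\subsection{Layer-peeled model and earlier proofs}

Fix budgets $E_W,E_H>0$ and put
\[
e(W)=\frac1K\sum_k\|w_k\|^2,\qquad
e(H)=\frac1K\sum_k\frac1{n_k}\sum_i\|h_{k,i}\|^2 .
\]

\begin{definition}[\cite{fang}]
The \emph{layer-peeled model} minimizes
\begin{equation}\label{eq:F}
F(W,H)=\sum_{k=1}^K\frac{\gamma_k}{n_k}\sum_{i=1}^{n_k}\cL(Wh_{k,i},y_k),\qquad \gamma_k=\frac{n_k}{N},
\end{equation}
over the compact set $\cC=\{(W,H): e(W)\le E_W,\ e(H)\le E_H\}$.
\end{definition}

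Collapse in this model on balanced data is Theorem~1 of \cite{fang}. The proofs we know, for it and its close variants, follow three routes.
\begin{itemize}
\item Fang et al.\ \cite{fang}, Zhu et al.\ \cite{zhu} and Sun and Shi \cite{sunshi} use a weighted Jensen inequality with free constants. The constants must later be chosen to make the bounds tight.
\item Lu and Steinerberger \cite{lu}, working with one unit vector per class, apply Jensen's inequality to the exponential and again to $t\mapsto\log(1+ae^{bt})$. They then use a spectral bound and combine the equality conditions. Graf et al.\ \cite{graf} prove the corresponding sharp bound for many samples per class.
\item Hong and Ling \cite{hong} and Du, He and Su \cite{du} pass to a convex program involving the nuclear norm. Its solution is unique and therefore symmetric, and the factors are recovered by a singular value decomposition.
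\end{itemize}
We take the symmetry principle from the third route and the Cauchy--Schwarz step from the first two. Averaging logits within a class by strict convexity appears in E and Wojtowytsch \cite{ew}. Our simplification is to average \emph{individual logit vectors} over all samples and relabelings at once. This merges the two Jensen steps of the second route. The average never has to be realized by a feasible network, so the convex reformulation is not needed either.

\textbf{Imbalanced learning.} Fang et al.\ \cite{fang} discovered that minority classifiers can merge. For the penalized model, Hong and Ling \cite{hong} proved $\NC1$ and uniqueness of the optimal logits, and showed that the ETF geometry is lost. Du, He and Su \cite{du} describe all optimal factors of a constrained model when its constraints are active. Theorem~\ref{thm:imb} below is the counterpart of these results for the programs of \cite{sunshi}, with a direct proof.

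\section{Comparison under balanced setting}

\subsection{$\NC$ in explicit neural networks}

The explicit program of \cite[Section~3 and Appendix~B.1]{sunshi} is
\begin{equation}\label{eq:EX}
\min_{W,\WEX,H^0}F(W,H)\quad\text{s.t.}\quad H=\WEX H^0,\quad \|\WEX\|_F\le E_H,\quad (W,H)\in\cC .
\end{equation}
The backbone output $H^0$ is a free variable, and the feature budget applies to the output $H$ of the layer.

\subsection{$\NC$ in Deep Equilibrium Models}

The equilibrium program changes only the layer:
\begin{equation}\label{eq:DEQ}
\min_{W,\WDEQ,H^0}F(W,H)\quad\text{s.t.}\quad H=f(H^0;\WDEQ),\quad \|\WDEQ\|_F\le E_H,\quad (W,H)\in\cC .
\end{equation}
In either program, let $g$ denote the linear map $h^0\mapsto h$. Linearity gives $g(h^0_k)=h_k$.

\begin{lemma}\label{lem:red}
For any class sizes, the pairs $(W,H)$ attainable in \eqref{eq:EX}, and those attainable in \eqref{eq:DEQ}, are exactly the pairs in $\cC$.
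\end{lemma}
\begin{proof}
For small $\varepsilon>0$ the layer weight $\varepsilon I$ is admissible and makes $g$ a nonzero multiple of the identity. Given $(W,H)\in\cC$, take $H^0=g^{-1}(H)$.
\end{proof}

\begin{theorem}[Balanced collapse; Theorem~3.1 of \cite{sunshi}]\label{thm:bal}
Let $n_1=\dots=n_K=n$. Every global minimizer of \eqref{eq:EX} or of \eqref{eq:DEQ} has the following properties.

\smallskip
$\NC1$: $g(h^0_{k,i})=g(h^0_k)$ for all $k$ and $i$.

\smallskip
$\NC2$: $\displaystyle WW^T=\sqrt{E_W/E_H}\;W g(\bar H^0)=\frac{KE_W}{K-1}\,\Pi$.

\smallskip
$\NC3$: $g(h^0_k)=\sqrt{E_H/E_W}\;w_k$ for all $k$.

\smallskip\noindent
Both programs have minimum value $\log\bigl(1+(K-1)e^{-K\sqrt{E_WE_H}/(K-1)}\bigr)$.
\end{theorem}

The proof is in Appendix~\ref{app:bal}. Our statement repairs three slips of notation in \cite{sunshi}: $h^0_k$ is a mean rather than a sum, the first term of $\Pi$ is $I_K$, and $\NC2$ involves the matrix of class means. We do not need the assumption made there that the two models share the same $H^0$.

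\section{Comparison under imbalanced setting}

Sun and Shi consider majority classes of size $n_A$ and minority classes of size $n_B<n_A$. We allow arbitrary class sizes. We also allow arbitrary weights $\gamma_k>0$ in \eqref{eq:F}, which covers each normalization of the imbalanced loss used in \cite{sunshi}.

\begin{theorem}[Imbalanced collapse]\label{thm:imb}
Let $(W,H)$ and $(W',H')$ come from global minimizers, each of either \eqref{eq:EX} or \eqref{eq:DEQ}.
\begin{enumerate}
\item[(a)] $\NC1$ holds: $g(h^0_{k,i})=g(h^0_k)$ for all $k$ and $i$.
\item[(b)] The geometry is unique: $WH=W'H'$, $WW^T=W'W'^T$ and $H^TH=H'^TH'$.
\item[(c)] If the $\gamma_k$ are not all equal, the class means do not form a simplex ETF.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:imb}. Parts (a) and (c) are asserted in Theorem~4.1 of \cite{sunshi}, which also makes two comparisons at the optimum. In them, $S$ is a $K\times K$ simplex ETF matrix, so that $S\one=0$, and $m_{jk}=\langle h^0_j,h^0_k\rangle$.
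\begin{enumerate}
\item[(C2)] If $E_H<2S_{jk}-m_{jk}<1/(1-E_H)$, then the feature Gram matrix of the DEQ is strictly closer to $S$ in Frobenius norm than that of the explicit network.
\item[(C3)] If $E_H/(E_W+E_H)+E_H(1-E_H)<2$, then $\cos(h_k,w_k)$ for the DEQ, divided by the same cosine for the explicit network, exceeds $1$.
\end{enumerate}

\begin{proposition}\label{prop:tie}
The conclusions of (C2) and (C3) fail for every pair of minimizers. The hypothesis of (C2), imposed for all $j,k$, never holds. The hypothesis of (C3) always holds.
\end{proposition}
\begin{proof}
By Theorem~\ref{thm:imb}(b), the two distances are equal, and the ratio of cosines is $1$ whenever it is defined. Summing $E_H<2S_{jk}-m_{jk}$ over $j$ and $k$ would give $K^2E_H<-\|\sum_kh^0_k\|^2$, which is impossible. The left side of the hypothesis of (C3) is less than $1+\frac14$.
\end{proof}

Thus (C2) is true only vacuously, (C3) is false, and no satisfiable hypothesis can restore either one for these programs. By Lemma~\ref{lem:red} the programs also have equal minimum values, contrary to the gap stated in Theorem~B.3 of \cite{sunshi}. The remaining assertion of their Theorem~4.1 is that $\NC3$ is absent. The next section shows that this depends on the parameters.

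\section{Examples}

\subsection{A tie with a shared backbone}

Requiring both models to use the same $H^0$ does not rescue (C3). Let $K=2$, $n_1>n_2$ and $E_H=2/3$, and let $(W,H)$ minimize $F$ on $\cC$. By \eqref{eq:balance} in Appendix~\ref{app:imb}, $w_1=-w_2\ne0$, and all features lie on the line through $w_1$. Let $u$ be a unit vector on that line and set
\[
H^0=\tfrac32H,\qquad \WEX=\tfrac23uu^T,\qquad \WDEQ=-\tfrac12uu^T .
\]
If the series starts at $j=1$, take $\WDEQ=\frac25uu^T$ instead. Both layers are admissible and send $H^0$ to $H$. The two models are therefore optimal with the same backbone output, features and classifier.

Here $\NC3$ fails, because the classifiers form a simplex ETF and, by Theorem~\ref{thm:imb}(c), the class means do not.

\subsection{Self-duality under imbalance}

The following example is modeled on a regime of the penalized problem found in \cite{hong}. Let $(n_1,n_2,n_3)=(3,3,1)$, $a=\log2$ and $E_W=E_H=2a/3$. For a unit vector $u$, put
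\[
w_1=h_{1,i}=\sqrt a\,u,\qquad w_2=h_{2,i}=-\sqrt a\,u,\qquad w_3=h_{3,1}=0 .
\]
This pair is feasible and satisfies $\NC3$. To see that it is optimal, let $G$ have columns $n_k(y_k-\operatorname{softmax}(Wh_k))$:
\[
G=\begin{pmatrix}9/7&-3/7&-1/3\\-3/7&9/7&-1/3\\-6/7&-6/7&2/3\end{pmatrix}.
\]
The matrix $GG^T$ has eigenvectors $(1,-1,0)$, $(1,1,-2)$ and $\one$, with eigenvalues $432/147$, $422/147$ and $0$. So $G$ has operator norm $12/7$, and every $(W',H')\in\cC$ satisfies
\[
\langle G,W'\bar H'\rangle\le\tfrac{12}7\|W'\|_F\|\bar H'\|_F\le\tfrac{24}7a=\langle G,W\bar H\rangle .
\]
Convexity gives $F(W',H')\ge F(W,H)-\frac17\langle G,W'\bar H'-W\bar H\rangle\ge F(W,H)$.

\section{Conclusion}

Balanced collapse, for explicit and equilibrium layers alike, follows from averaging one randomly relabeled logit vector. Under imbalance, within-class collapse persists, the simplex is lost, and the two layers still have identical optimal geometry. These statements concern global minimizers with free backbone features. They do not contradict the accuracy gains measured in \cite{sunshi}, but explaining those gains requires something that \eqref{eq:EX} and \eqref{eq:DEQ} omit, such as training dynamics or a restricted backbone.

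\appendix

\section{Proof under balanced setting}\label{app:bal}

By Lemma~\ref{lem:red}, it suffices to find the minimizers of $F$ on $\cC$. Write
\[
\rho=\sqrt{E_WE_H},\qquad s=\Bigl(1,-\tfrac1{K-1},\dots,-\tfrac1{K-1}\Bigr)\in\R^K .
\]

\subsection{Lower bound of the loss function}

Let $(W,H)\in\cC$. Choose a permutation $\sigma$ of the classes and an index $i\in\{1,\dots,n\}$, uniformly and independently. Then $h=h_{\sigma(1),i}$ is the feature of a uniformly random sample. Let $X\in\R^K$ list its centered logits in the order $\sigma$:
\[
X_j=\langle w_{\sigma(j)}-\bar w,\;h\rangle .
\]
The correct class comes first, so $F(W,H)=\E\,\cL(X,y_1)$. The entries of $X$ sum to zero and $X_2,\dots,X_K$ have the same distribution, so $\E X=as$ with $a=\E X_1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:CS}
a=\E\langle w_{\sigma(1)}-\bar w,\;h\rangle\le\sqrt{\bigl(e(W)-\|\bar w\|^2\bigr)\,e(H)}\le\rho .
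\end{equation}
The function $\cL(as,y_1)=\log\bigl(1+(K-1)e^{-Ka/(K-1)}\bigr)$ is strictly decreasing in $a$. So by Jensen's inequality,
\begin{equation}\label{eq:J}
F(W,H)=\E\,\cL(X,y_1)\ge\cL(as,y_1)\ge\cL(\rho s,y_1).
\end{equation}
The bound is attained: for a simplex ETF of unit vectors $u_k$, the feasible choice $w_k=\sqrt{E_W}\,u_k$, $h_{k,i}=\sqrt{E_H}\,u_k$ gives $X\equiv\rho s$.

\subsection{$\NC$ analysis}

At a minimizer, equality holds throughout \eqref{eq:J}, and hence throughout \eqref{eq:CS}.

Equality in \eqref{eq:CS} says that $\bar w=0$, that both budgets are used in full, and that
\[
h_{k,i}=\sqrt{E_H/E_W}\;w_k\qquad\text{for all }k,i .
\]
This is $\NC1$ and $\NC3$.

Equality in \eqref{eq:J} says that $X\equiv\rho s$, by strict convexity on $\one^\perp$. Thus $\langle w_j,h_k\rangle$ equals $\rho$ for $j=k$ and $-\rho/(K-1)$ otherwise, that is, $W\bar H=\frac{K\rho}{K-1}\Pi$. Since $W^T=\sqrt{E_W/E_H}\,\bar H$, this is $\NC2$. Theorem~\ref{thm:bal} is proved. \qed

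\section{Proof under imbalanced setting}\label{app:imb}

By Lemma~\ref{lem:red} we may again work with minimizers of $F$ on $\cC$.

\subsection{Within-class collapse}

We first show that \emph{every minimizer has $e(H)=E_H$}. Suppose one has $e(H)<E_H$. We may assume that its classifiers are not all equal. Indeed, if they are, every prediction is uniform, so any feasible $W$ with unequal rows, paired with $H=0$, is also a minimizer.

Let $w_k$ be a longest classifier. Then for every $j$,
\[
\langle w_k-w_j,w_k\rangle\ge\tfrac12\|w_k-w_j\|^2 .
\]
Adding a small positive multiple of $w_k$ to $h_{k,1}$ therefore lowers none of the margins $\langle w_k-w_j,h_{k,1}\rangle$ and raises at least one. The pair stays feasible and the loss decreases, a contradiction.

Now replace every feature of a minimizer by its class mean. By convexity the loss does not increase. Unless $\NC1$ already holds, $e(H)$ strictly decreases, which gives a minimizer with $e(H)<E_H$. This proves (a).

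\subsection{Uniqueness of the geometry}

\emph{The logits determine the Gram matrices.} Any pair whose loss equals the minimum, feasible or not, has $e(W)e(H)\ge E_WE_H$. Otherwise a rescaling $(cW,H/c)$ would be a minimizer with unused feature budget. So a minimizer uses both budgets in full, and it minimizes $e(W)e(H)$ among all pairs with the same loss.

Let $V$ be the matrix with columns $h_{k,i}/\sqrt{n_k}$, so that $e(H)=\|V\|_F^2/K$. We obtain the standard centering and balancing identities
\begin{equation}\label{eq:balance}
\bar w=0,\qquad \frac{W^TW}{E_W}=\frac{VV^T}{E_H}.
\end{equation}
For the first, subtracting $\bar w$ from every classifier preserves the loss and lowers $e(W)$ by $\|\bar w\|^2$. For the second, the pair $(We^{tB},e^{-tB}H)$ has the same loss for every symmetric $B$ and real $t$. Differentiating $e(We^{tB})\,e(e^{-tB}H)$ at $t=0$ gives $\operatorname{tr}\bigl(B(W^TW/E_W-VV^T/E_H)\bigr)=0$ for all such $B$.

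With $M=WV$, \eqref{eq:balance} yields
\[
(WW^T)^2=\frac{E_W}{E_H}MM^T,\qquad (V^TV)^2=\frac{E_H}{E_W}M^TM .
\]
Positive semidefinite square roots are unique, so $WH$ determines $WW^T$ and $H^TH$.

\emph{The logits are unique.} Given two minimizers, form the classifiers $(w_k,w'_k)/\sqrt2$ and features $(h_{k,i},h'_{k,i})/\sqrt2$ in $\R^{2D}$. They meet both budgets and have logits $\frac12(WH+W'H')$. The new classifiers sum to zero, so they span a space of dimension at most $K-1\le D$. Project the features orthogonally onto that space and embed it isometrically in $\R^D$. The result is a pair in $\cC$ with the same averaged logits.

All columns of $WH$ and $W'H'$ lie in $\one^\perp$. If $WH\ne W'H'$, strict convexity would put the loss of the new pair below the minimum. This proves (b).

\subsection{Loss of the simplex}

Suppose the class means of a minimizer form a simplex ETF. By (a), $VV^T=\bar H\bar H^T$, which is then a positive multiple of the orthogonal projection onto the $(K-1)$-dimensional span of the $h_k$. By \eqref{eq:balance}, $W$ vanishes on the orthogonal complement of this span and maps the span onto $\one^\perp$ as $b$ times an isometry, for some $b>0$. In particular the vectors $z_k=Wh_k$ have a common length $r$.

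Every point of the ball $\{z\in\one^\perp:\|z\|\le r\}$ equals $Wh$ for some $h$ with $\|h\|\le\|h_k\|$. Hence $z_k$ minimizes $\cL(\cdot,y_k)$ on that ball. This minimizer is unique by strict convexity, so $z_k$ is $z_1$ with coordinates $1$ and $k$ exchanged. The gradients $d_k=\operatorname{softmax}(z_k)-y_k\in\one^\perp$ therefore have a common nonzero length.

Finally, $\bar H$ minimizes $\sum_k\gamma_k\cL(Wh_k,y_k)$ on the sphere $\sum_k\|h_k\|^2=KE_H$. So there is a Lagrange multiplier $\lambda$ with $\gamma_kW^Td_k=\lambda h_k$ for all $k$. Taking norms gives $\gamma_k\,b\,\|d_k\|=|\lambda|\,\|h_k\|$, and the $\gamma_k$ are all equal. This proves (c) and completes the proof of Theorem~\ref{thm:imb}. \qed

\end{document}
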